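# Channel coding just below the critical rate: Exact error exponents for almost all classical channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error exponents at rates where the meta-converse and the random coding bound separate. For almost every discrete memoryless channel on given finite alphabets, we prove that the unassisted error exponent equals the random coding exponent on an interval of rates below the critical rate. For every channel with positive transition probabilities and positive capacity, the unassisted and non-signaling exponents agree at a positive rate exactly when that rate is at least critical. For binary-input symmetric channels that reveal their input with probability strictly between 0 and 1, the random coding exponent is exact on an interval below the critical rate even with arbitrary entanglement assistance. The entanglement-assisted and non-signaling error exponents therefore differ in general, which answers a question of Oufkir and Berta. The proofs use output degradation, Ramsey's theorem, positive semi-definite kernels, and a comparison of erasure channels with pure-state channels.

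## 1 Introduction

### 1.1 Motivation

The meta-converse [1] is a relaxation of channel coding which, for classical channels, coincides with coding assisted by non-signaling (NS) correlations [2]. It approximates the optimal success probability up to a factor $1-1/e$ [3]. Oufkir and Berta [4] gave roundings of NS strategies to entanglement-assisted (EA) ones for quantum channels, and deduced that the strong converse exponents agree. They left open whether the *error* exponents agree. As they observe, the known achievability results give the random coding exponent, which meets the converse only above a critical rate.

This obstacle is already present for classical channels. The error exponent, or reliability function, has been known above the critical rate since the 1960s [5, 6]. Below it, the meta-converse gives the sphere-packing exponent [7], which exceeds the random coding exponent. Better converses include the straight-line bound [6] and Elias-type and genie-aided bounds [8, 9]. Barg and McGregor [10] showed that random coding is exact on an interval below the critical rate for binary symmetric channels with crossover probability between about 0.046 and 1/2. Burnashev [11] treated smaller crossover probabilities, and there is an analogue for the Gaussian channel [12]. These proofs use distance distributions in Hamming space or on the sphere. To our knowledge, no such result was available for general discrete memoryless channels.

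With entanglement assistance there is no fixed codebook to which distance arguments could be applied. The position of the EA exponent between the unassisted and NS ones was raised as a question even at zero rate [13]. We therefore ask:

> *Just below the critical rate, is it random coding or the meta-converse that stops being tight?*
> *Can entanglement close the gap?*

### 1.2 Overview of findings

We write $E$, $E^{\rm EA}$ and $E^{\rm NS}$ for the unassisted, EA and NS error exponents. The random coding and sphere-packing exponents are $E_{\rm r}$ and $E_{\rm sp}$, and the critical rate is $R_{\rm crit}$. Definitions are in Section 2.

**Classical setting.** A channel $W$ is *positive* if all its transition probabilities are positive. Let $r_x=\sqrt{W(\cdot|x)}$, and let $q$ be the point of least norm in the convex hull of these unit vectors. Then $\langle r_x,q\rangle\ge\|q\|^2$ for all $x$. Put
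$$\mathcal X_0=\{x:\langle r_x,q\rangle=\|q\|^2\}.$$
We call $W$ *non-degenerate* if the vectors $r_x$, $x\in\mathcal X_0$, are linearly independent.

**Theorem 1.** *Let $W$ be a positive channel with positive capacity. Then*
$$E(R)<E^{\rm NS}(R)\qquad\text{for all }0<R<R_{\rm crit}. \tag{1}$$
*If $W$ is also non-degenerate, there is $R_*<R_{\rm crit}$ such that*
$$E(R)=E_{\rm r}(R)\qquad\text{for all }R\ge R_*. \tag{2}$$

For any alphabets with $|\mathcal X|,|\mathcal Y|\ge2$, Lebesgue-almost every channel satisfies all these assumptions. Indeed, an affine hyperplane meets the sphere in a null set. So for almost every $W$, any set of at most $|\mathcal Y|$ vectors $r_x$ is independent, and no $|\mathcal Y|+1$ of them lie in an affine hyperplane. Every positive channel with distinct rows and binary input or binary output is non-degenerate as well.

For the proof, we overwrite each output symbol by a fixed symbol with a small probability $\lambda$. The degraded output leaves a list of candidate codewords, of rate about $\lambda^{3/2}$. The overwritten symbols then act as a very weak channel on this list. We show that no such list does better than a random one on the exponential scale. The tool is a polynomial kernel of degree $O(\lambda^2n)$, whose diagonal becomes negligible once the list rate exceeds $O(\lambda^2\log(1/\lambda))$. Powers of correlations were used in this way by Sidelnikov [14], and the use of distance distributions for error exponents follows [10, 15]. The symmetrization of pairs of codewords goes back to Berlekamp [6] and Komlós [16].

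**Entanglement-assisted setting.** A binary-input channel is *symmetric* if an involution of the outputs exchanges its two rows. An output *reveals the input* if it can occur under only one input.

**Theorem 2.** *Let $W$ be a binary-input symmetric channel that reveals its input with probability strictly between 0 and 1. There is $R_*<R_{\rm crit}$ such that*
$$E(R)=E^{\rm EA}(R)=E_{\rm r}(R)<E^{\rm NS}(R)\qquad\text{for all }R_*\le R<R_{\rm crit}.$$

The shared state is arbitrary, and its dimension is unrestricted. For the binary erasure channel with erasure probability $1/2$, the interval contains all rates from $0.302$ bits up to $R_{\rm crit}=1/3$ bit. In particular, NS strategies cannot always be rounded to EA strategies with a subexponential loss in error probability, although this is possible for success probabilities [4].

Here we transfer an arbitrary EA code to a classical-quantum channel that has the same random coding line and a smaller critical rate. Auxiliary pure-state channels were used by Dalai [17] to bound unassisted exponents through pairwise overlaps. Our transfer uses the completely less noisy order [18], which allows quantum side information.

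### 1.3 Notation

Alphabets are finite, and logarithms are natural unless a rate is given in bits. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on vectors and matrices. The mutual information of a channel $V$ with input law $P$ is $I(P,V)$, and
$$D(V\|W|P)=\sum_xP(x)\,D(V(\cdot|x)\|W(\cdot|x)).$$
We use the standard estimates of the method of types [19]. A list may contain a word more than once. Sums, pointwise products and real parts of positive semi-definite (PSD) kernels are PSD.

## 2 Error exponents for channel coding

### 2.1 Assistance and the critical rate

Let $\varepsilon(W,M)$ be the least average error probability for sending $M$ messages over $W$. In an EA code, the parties share a finite-dimensional state. The sender obtains the channel input by a message-dependent measurement of her share, and the receiver measures his share together with the output. An NS code may use any non-signaling box. The corresponding infima are $\varepsilon^{\rm EA}$ and $\varepsilon^{\rm NS}$. We set
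$$E(R)=\limsup_{n\to\infty}-\frac1n\log\varepsilon(W^{\otimes n},\lceil e^{nR}\rceil),$$
and define $E^{\rm EA}$ and $E^{\rm NS}$ in the same way. Further, let
$$E_0(\rho)=\max_P\,-\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},$$
$$E_{\rm r}(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},\qquad E_{\rm sp}(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}.$$

The channels in Theorems 1 and 2 have positive capacity and an output that is possible under every input. For such channels and $R>0$ we have [2, 5, 7]
$$E_{\rm r}(R)\le E(R)\le E^{\rm EA}(R)\le E^{\rm NS}(R)=E_{\rm sp}(R). \tag{3}$$
The first inequality also holds for the lower limit, so the exponents that we determine are limits. The critical rate $R_{\rm crit}>0$ is the least rate at which $E_{\rm r}=E_{\rm sp}$. Equality persists at all larger rates.

### 2.2 Constant composition codes

Let $W$ be positive. Consider sequences of unassisted codes, along any infinite set of block lengths, with at least $e^{nR-o(n)}$ codewords of a common type $P_n\to P$. Let $E(R,P)$ be the supremum of their error exponents. There are only polynomially many types, so for every $R$ some $P$ satisfies $E(R)\le E(R,P)$.

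The function $V\mapsto D(V\|W|P)+I(P,V)$ is strictly convex in the rows indexed by the support of $P$. Let $V_P$ be a minimizer, let $J(P)$ be the minimum, and put $R_{\rm c}(P)=I(P,V_P)$. On the support of $P$, the minimizer is unique. It is also positive there, because relative entropy has infinite slope at the boundary.

We use two standard facts for $R>0$ [19, Chapter 10]:
$$E(R,P)\le E_{\rm sp}(R,P):=\min_{V:\,I(P,V)\le R}D(V\|W|P)\le E_{\rm sp}(R), \tag{4}$$
$$E_{\rm sp}(R,P)\le E_{\rm r}(R)\qquad\text{if }R\ge R_{\rm c}(P). \tag{5}$$

Finally, take $V(y|x)=q(y)r_x(y)/\langle r_x,q\rangle$ and $Q(y)=q(y)^2/\|q\|^2$. Since $I(P,V)\le D(V\|Q|P)$ and $E_0(1)=-\log\|q\|^2$, we get
$$J(P)\le E_0(1)-2\sum_xP(x)\log\frac{\langle r_x,q\rangle}{\|q\|^2}\le E_0(1)-c_W\,P(\mathcal X\setminus\mathcal X_0) \tag{6}$$
for a constant $c_W>0$.

## 3 Converse bounds in the classical setting

Throughout this section, $W$ is positive.

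### 3.1 Short lists over a weak channel

Fix an output $y_0$ and $0<\lambda<1$. Put $h_y(a)=W(y|a)/W(y_0|a)$, and define the unnormalized channel
$$g(y_0|a)=1,\qquad g(y|a)=\lambda h_y(a)\quad(y\ne y_0).$$
For $\mathbf x\in\mathcal X^N$, let $g_{\mathbf x}(\mathbf y)=\prod_ig(y_i|x_i)$. The error mass of a list $\mathcal L$ is
$$\operatorname{Err}(\mathcal L)=\sum_{\mathbf y}\Big(\sum_{\mathbf x\in\mathcal L}g_{\mathbf x}(\mathbf y)-\max_{\mathbf x\in\mathcal L}g_{\mathbf x}(\mathbf y)\Big).$$
It is at least the sum of the error masses of any disjoint sublists.

Define
$$\kappa(a,a')=\sum_{y\ne y_0}\sqrt{h_y(a)h_y(a')},\qquad K(a,a')=1+\lambda\kappa(a,a'),$$
$$\Theta(p)=\max_\pi\big\{\langle\pi,\log K\rangle-D(\pi\|p\otimes p)\big\}.$$
Here the logarithm is entrywise, and $\pi$ ranges over laws with both marginals equal to $p$. The function $\Theta$ is continuous. It is the exponent of the mean Bhattacharyya overlap of two random words of type $p$.

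**Lemma 3.** *For every $\beta>0$ there are $\lambda_0,\eta_0,C>0$ with the following property. Let $0<\lambda\le\lambda_0$, and let $\mathcal L$ consist of $L=\lceil e^{\lambda^{3/2}N}\rceil$ words of length $N$ and common type $p$. Then*
$$\operatorname{Err}(\mathcal L)\ge L^2e^{N(\Theta(p)-\xi)-o(N)} \tag{7}$$
*holds*

*(a) with $\xi=3\lambda^{3/2}$;*

*(b) with $\xi=C\lambda\eta$, provided that $W$ is non-degenerate, $\eta:=p(\mathcal X\setminus\mathcal X_0)\le\eta_0$, and two letters each have probability at least $\beta$ under $p$.*

*The term $o(N)$ depends only on $W$, $\beta$ and $\lambda$.*

*Proof.* The positive constants $c,C$ depend only on $W$ and $\beta$, and may change between occurrences. We take $\lambda_0$ and $\eta_0<\beta$ small and $N$ large.

**Pair statistics.** Let $f_{\mathbf x}$ be the matrix with rows $(e_{x_i}-p)/\sqrt N$, where the $e_a$ are the standard basis vectors. Its rows are orthogonal to the all-ones vector $\mathbf 1$, and $\|f_{\mathbf x}\|\le1$. Put $\ell=\lambda^{-1}\log K=\kappa+O(\lambda)$. For two words with joint type $\pi$, define
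$$Z=\pi-p\otimes p=f_{\mathbf x}^{\top}f_{\mathbf x'},\qquad t=\langle\ell,Z\rangle,\qquad\omega=\|Z-Z^\top\|.$$
With $A=e^{\lambda N\langle\ell,p\otimes p\rangle}$, we have $e^{N\Theta(p)}=Ae^{N\theta}$, where
$$\theta=\max_\pi\{\lambda t-D(\pi\|p\otimes p)\}.$$
The maximizer $\pi_0$ is unique and hence symmetric. Let $t_0$ be its value of $t$. Since $|t|\le C\|Z\|$, Pinsker's inequality gives
$$0\le\theta\le\lambda t_0\le C\lambda^2,\qquad D(\pi_0\|p\otimes p)\le C\lambda^2. \tag{8}$$

**Pair errors.** For two words of the list, put
$$\Gamma=\sum_{\mathbf y}\min\{g_{\mathbf x},g_{\mathbf x'}\},\qquad\mu(\alpha)=\log\sum_{\mathbf y}g_{\mathbf x}^\alpha g_{\mathbf x'}^{1-\alpha}.$$
The words have the same type, so $\mu(0)=\mu(1)$. The convex function $\mu$ thus has a stationary minimizer $\alpha_*\in[0,1]$. Under the law proportional to $g_{\mathbf x}^{\alpha_*}g_{\mathbf x'}^{1-\alpha_*}$, the variable $S=\log(g_{\mathbf x}/g_{\mathbf x'})$ has mean zero and variance $O(N)$. As in [6],
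$$\Gamma\ge e^{\mu(\alpha_*)}\,\mathbb E\,e^{-|S|}\ge e^{\mu(\alpha_*)-O(\sqrt N)}. \tag{9}$$

We can write $\mu=N\sum_{a,a'}\pi(a,a')\mu_{aa'}$ with
$$\mu_{aa'}(\alpha)=\log\Big(1+\lambda\sum_{y\ne y_0}h_y(a)^\alpha h_y(a')^{1-\alpha}\Big).$$
Hence $\mu(1/2)=\log A+\lambda Nt$. The numbers $\mu'_{aa'}(1/2)$ are $O(\lambda)$ and antisymmetric in $(a,a')$, so $|\mu'(1/2)|\le C\lambda N\omega$. By convexity,
$$\Gamma\ge Ae^{\lambda N(t-C\omega)-O(\sqrt N)}. \tag{10}$$

**Proof of (a).** By Lemma 7 in Appendix A, some pair in the list satisfies $\|Z-F^\top F\|\le\lambda$ for a matrix $F$. As $\kappa$ is PSD, this pair has $t\ge-C\lambda$ and $\omega\le2\lambda$. Then (8) and (10) give $\operatorname{Err}(\mathcal L)\ge e^{N(\Theta(p)-C\lambda^2)-o(N)}$, which implies (a).

**Reduction of (b) to the alphabet $\mathcal X_0$.** Replace every letter outside $\mathcal X_0$ by one fixed letter of $\mathcal X_0$. This decreases $\Theta$ by at most $C\lambda\eta$, as one sees by pushing forward the optimal $\pi$.

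For three words, let $\Gamma_3=\sum_{\mathbf y}\min\{g_{\mathbf x},g_{\mathbf x'},g_{\mathbf x''}\}$. Deleting a coordinate divides $\Gamma$ or $\Gamma_3$ by a factor between $1$ and $\sum_y\max_ag(y|a)\le1+C\lambda$. The replacement therefore changes each $\Gamma$ and each $\Gamma_3$ by a factor between $e^{-C\lambda\eta N}$ and $e^{C\lambda\eta N}$.

From now on, $\operatorname{Err}(\mathcal L)$ and $\eta$ refer to the original list. All other quantities refer to the modified words over $\mathcal X_0$.

The matrix with entries $1+\kappa(a,a')$ is the Gram matrix of the independent vectors $r_a/\sqrt{W(y_0|a)}$. So there is $c_0>0$ such that, for small $\lambda$,
$$v^*\ell v\ge c_0\|v\|^2\qquad\text{for all }v\perp\mathbf 1. \tag{11}$$
Also $1-\|p\|^2\ge2\beta^2$. The law $(1-\tau)\,p\otimes p+\tau\operatorname{diag}(p)$ thus has $t\ge2c_0\beta^2\tau$, and its relative entropy to $p\otimes p$ is at most $|\mathcal X|\tau^2$. Optimizing $\tau$ gives $\theta\ge c\lambda^2$, so that
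$$c\lambda\le t_0\le C\lambda. \tag{12}$$

For $a\ne a'$, some $y$ has $h_y(a)\ne h_y(a')$. The variance $\mu''_{aa'}$ is therefore at least $c\lambda$ on $[0,1]$. If $\|Z\|$ is below a suitable constant, the two words differ in at least $\beta^2N$ positions, and $\mu''\ge c\lambda N$. Then (9) gives
$$\Gamma\ge Ae^{\lambda N(t-C_1\omega^2)-O(\sqrt N)} \tag{13}$$
for a constant $C_1>0$.

Put $c_1=c_0^2/|\mathcal X_0|^2$ and $\Lambda=3C_1/c_1$, and define
$$\phi(t)=t+\Lambda t^2,\qquad s=t+\Lambda(t^2-c_1\omega^2)=\phi(t)-3C_1\omega^2.$$
Fix a small constant $\delta>0$, and call a pair *regular* if $\|Z\|\le\delta$. We choose $\delta$ so that regular pairs differ in at least $\beta^2N$ positions and satisfy (13), $|t|\le1/\Lambda$ and $|s|\le1$.

We impose one more condition on $\delta$. By the AM–GM inequality and its equality case,
$$\sum_{y\ne y_0}\big(h_y(a)h_y(a')h_y(a'')\big)^{1/3}\le\frac{\kappa(a,a')+\kappa(a,a'')+\kappa(a',a'')}3-c\,\mathbb 1[a\ne a'].$$
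Bound the minimum in $\Gamma_3$ by the geometric mean. For three pairwise regular words, this gives
$$\log\Gamma_3\le\lambda N\big(\langle\kappa,p\otimes p\rangle+C\delta-c\beta^2\big).$$
For $\delta$ and $\lambda_0$ small enough, there is thus a constant $c_2>0$ with
$$\Gamma_3\le Ae^{-c_2\lambda N}. \tag{14}$$
The choice of $\delta$ depends only on $W$ and $\beta$.

**A large regular sublist.** We may assume $\operatorname{Err}(\mathcal L)\le L^2Ae^{N\theta}$, since otherwise (b) holds. The error mass of the list is at least that of any pair in it. By (8) and (10), every pair then satisfies
$$t-C\omega\le4\sqrt\lambda+C\eta. \tag{15}$$

We claim that each word $\mathbf x$ belongs to a bounded number of irregular pairs. Let $\zeta>0$ be a small constant. If $\mathbf x$ has sufficiently many irregular partners $\mathbf x'$, then by the pigeonhole principle $L_0(\zeta)$ of them have matrices $f_{\mathbf x}^\top f_{\mathbf x'}$ within $\delta/2$ of one another. Lemma 7 gives two of these partners and an average $F$ of the partners' matrices $f_{\mathbf x'}$ such that $\|Z-F^\top F\|\le\zeta$. Moreover,
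$$\|F\|\ge\|f_{\mathbf x}^\top F\|\ge\delta/2.$$
By (11), this pair has $t\ge c_0\delta^2/4-C\zeta$ and $\omega\le2\zeta$. This contradicts (15) when $\zeta$, $\lambda_0$ and $\eta_0$ are small, which proves the claim.

A greedy choice now gives a sublist $\mathcal L'$ of size $L'\ge cL$ in which all pairs are regular.

**The polynomial bound.** Let $\sigma$ be a Hermitian matrix that is PSD on $\mathbf 1^\perp$. Then
$$\sum_{a,a'}\sigma_{aa'}Z_{aa'}=\operatorname{Tr}[f_{\mathbf x}\sigma f_{\mathbf x'}^\top]$$
is a PSD kernel on the words of type $p$. By (11), this applies to $t$ and to $t+ic_0(Z_{aa'}-Z_{a'a})$. Square the latter, take the real part, and average over $(a,a')$. It follows that $t^2-c_1\omega^2$ is PSD. Hence $s$ and all its powers are PSD.

Let $k$ be an odd integer nearest to $\lambda N\phi(t_0)/\phi'(t_0)$. By (12), $k\le C\lambda^2N$.

The average of $s^k$ over $\mathcal L'\times\mathcal L'$ is non-negative. The kernel $s^{k+1}$ is invariant under permutations of coordinates, so it has constant row sums on the type class. It therefore stays PSD when its mean over the type class is subtracted. Thus its average over $\mathcal L'\times\mathcal L'$ is at least that mean.

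Since $k+1$ is even, we can bound the mean from below by keeping a single joint type. Choose one with marginals $p$ within $O(1/N)$ of $\pi_0$. Because $\pi_0$ is symmetric, we obtain
$$\frac1{L'^2}\sum_{\mathcal L'\times\mathcal L'}s^k(1+s)\ge\phi(t_0)^k\,e^{-ND(\pi_0\|p\otimes p)-o(N)}. \tag{16}$$

The diagonal terms contribute at most $C^{k+1}/L'$ to the left side. By (8) and (12), the ratio of this to the right side is at most
$$\exp\big(N(C\lambda^2\log(1/\lambda)-\lambda^{3/2})+o(N)\big).$$
This tends to zero for small $\lambda$, so (16) remains true without the diagonal.

Now consider a regular pair. If $s\le0$, then $s^k(1+s)\le0$. If $s>0$, then $t>0$ and $3C_1\omega^2<\phi(t)\le2t$, so $u:=t-C_1\omega^2$ is positive. Since $\phi'\le3$ on $[u,t]$, we have $s\le\phi(u)$. The function $\log\phi$ is concave on $(0,\infty)$, and its tangent at $t_0$ gives
$$s^k(1+s)\le2\phi(u)^k\le\phi(t_0)^k\,e^{\lambda N(t-C_1\omega^2-t_0)+o(N)}.$$
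The last expression therefore bounds $s^k(1+s)$ for every regular pair. Inserting it into (16) and using (13), we find
$$\sum_{\text{pairs in }\mathcal L'}\Gamma\ge L^2Ae^{N\theta-o(N)}. \tag{17}$$

**From pairs to the error mass.** For every integer $m\ge0$ we have $\max\{m-1,0\}\ge\binom m2-\binom m3$. Apply this to the number of words with $g_{\mathbf x}(\mathbf y)>z$, integrate over $z>0$, and sum over $\mathbf y$. This shows that the error mass of a list is at least the sum of its pair terms minus the sum of its triple terms.

We use this for the original words indexed by $\mathcal L'$. By (14) and (17),
$$\operatorname{Err}(\mathcal L)\ge L^2Ae^{N\theta-C\lambda\eta N-o(N)}-L^3Ae^{-c_2\lambda N+C\lambda\eta N}.$$
The second term is exponentially smaller than the first when $\sqrt\lambda+2C\eta\le c_2/2$. This proves (b). ∎

### 3.2 From lists to codes

The sphere-packing bound (4) uses test channels $V$ with $I(P,V)\le R$. We can now allow $I(P,V)$ to exceed $R$ slightly, at a cost equal to the excess plus a small correction.

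**Proposition 4.** *For every $\beta>0$ there are $\Delta,C>0$ with the following property. If $I(P,V)\ge\beta$ and $\gamma:=I(P,V)-R\in(0,\Delta)$, then*
$$E(R,P)\le D(V\|W|P)+\gamma+C\gamma^{3/2}. \tag{18}$$
*Suppose in addition that $W$ is non-degenerate, that $P(\mathcal X\setminus\mathcal X_0)\le\Delta$, and that some output $y_0$ satisfies $P(a)V(y_0|a)\ge\beta$ for two inputs $a$. Then*
$$E(R,P)\le D(V\|W|P)+\gamma+C\gamma\,P(\mathcal X\setminus\mathcal X_0). \tag{19}$$

*Proof.* Both bounds are continuous in $R$. It thus suffices to treat codes of type $P_n\to P$ whose sizes $M$ satisfy $\liminf\frac1n\log M>R$. We use Lemma 3 with $\beta/2$, and assume $\lambda_0\le\beta^2/4$. For (18), the output $y_0$ is arbitrary.

**Degrading the output.** Let $T$ be the channel that overwrites its input by $y_0$ with probability $\lambda$ and otherwise leaves it unchanged. Let $(X,Y)$ have law $P(x)V(y|x)$, and obtain $Y'$ from $Y$ through $T$. Put $\nu=\Pr[Y'=y_0]$, and let $p$ be the law of $X$ given $Y'=y_0$.

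By convexity of mutual information in the channel,
$$I(X;Y')+\nu\lambda^{3/2}\le(1-\lambda)I(X;Y)+\lambda^{3/2}\le I(X;Y)-\beta\lambda/2.$$
The left side is continuous in $\lambda$ and equals $I(X;Y)$ at $\lambda=0$. If $\Delta\le\beta\lambda_0/2$, we can therefore choose $0<\lambda\le2\gamma/\beta$ with
$$I(X;Y')+\nu\lambda^{3/2}=R. \tag{20}$$

**Forming the lists.** Choose joint types with first marginal $P_n$ that converge to the law of $(X,Y')$. For a word $\mathbf y'$, let $\mathcal L(\mathbf y')$ be the list of codewords having the chosen joint type with $\mathbf y'$. If this list is non-empty, the set $B=\{i:y'_i=y_0\}$ has a fixed size $N=\nu n+o(n)$.

Let $\mathbf x\in\mathcal L(\mathbf y')$, and let $\mathbf y$ agree with $\mathbf y'$ outside $B$. Then
$$T^{\otimes n}(\mathbf y'|\mathbf y)\,W^{\otimes n}(\mathbf y|\mathbf x)=w\,g_{\mathbf x_B}(\mathbf y_B),\qquad w=(1-\lambda)^{n-N}W^{\otimes n}(\mathbf y'|\mathbf x).$$
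The number $w$ depends only on the joint type.

The error probability $\varepsilon$ under optimal decoding satisfies
$$M\varepsilon=\sum_{\mathbf y}\Big(\sum_{\mathbf x}W^{\otimes n}(\mathbf y|\mathbf x)-\max_{\mathbf x}W^{\otimes n}(\mathbf y|\mathbf x)\Big),$$
where $\mathbf x$ runs over the code. Insert $\sum_{\mathbf y'}T^{\otimes n}(\mathbf y'|\mathbf y)=1$, and for each $\mathbf y'$ discard the codewords outside $\mathcal L(\mathbf y')$. This gives
$$M\varepsilon\ge w\sum_{\mathbf y'}\operatorname{Err}\big(\mathcal L(\mathbf y')|_B\big).$$

The lists have total size $Me^{nH(Y'|X)+o(n)}$, and at most $e^{nH(Y')+o(n)}$ of them are non-empty. By (20), their mean size is exponentially larger than $L=\lceil e^{\lambda^{3/2}N}\rceil$. So at least half of their members can be grouped into disjoint sublists of size $L$. Lemma 3 yields
$$\varepsilon\ge L\,w\,\exp\big(nH(Y'|X)+n\nu(\Theta(p)-\xi)-o(n)\big). \tag{21}$$

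Part (a) of the lemma gives $\nu\xi\le C\gamma^{3/2}$. Under the additional assumptions, $p$ gives mass at least $\beta$ to two letters, and $p(\mathcal X\setminus\mathcal X_0)\le P(\mathcal X\setminus\mathcal X_0)/\nu$ with $\nu\ge\beta$. If $\Delta<\beta\eta_0$, part (b) applies and gives $\nu\xi\le C\gamma P(\mathcal X\setminus\mathcal X_0)$.

**Evaluating the exponent.** Let $X'$ be a conditionally independent copy of $X$ given $(Y,Y')$. Define
$$\widetilde K(a,a',y')=\sum_yT(y'|y)\sqrt{W(y|a)W(y|a')}.$$
This equals $\sqrt{W(y'|a)W(y'|a')}$ times $K(a,a')$ if $y'=y_0$, and times $1-\lambda$ otherwise.

In the definition of $\Theta(p)$, choose the law of $(X,X')$ given $Y'=y_0$. Given any other value of $Y'$, the variables $X$ and $X'$ are independent. Hence
$$\lim\frac1n\log w+\nu\Theta(p)\ge\mathbb E\log\widetilde K(X,X',Y')-I(X;X'|Y').$$
By Jensen's inequality,
$$\mathbb E\log\widetilde K\ge H(Y|XX'Y')-H(Y'|Y)-H(Y|X)-D(V\|W|P).$$
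Since $X,X',Y'$ are independent given $Y$,
$$H(Y|XX'Y')-I(X;X'|Y')=H(Y)+H(Y'|Y)-H(Y')+2H(X|Y)-2H(X|Y').$$
Combining these three relations, we get
$$H(Y'|X)+\lim\frac1n\log w+\nu\Theta(p)\ge-D(V\|W|P)-I(X;Y)+I(X;Y').$$
By (20) and (21), the error exponent is at most $D(V\|W|P)+\gamma+\nu\xi$. ∎

### 3.3 Application: the error exponent below the critical rate

*Proof of Theorem 1.* **Strict improvement of sphere packing.** Let $0<R<R_{\rm c}(P)$, and take $\Delta,C$ from Proposition 4 with $\beta=R/2$. We show that some $V$ satisfies
$$\gamma=I(P,V)-R\in(0,\Delta),\qquad D(V\|W|P)+\gamma+C\gamma^{3/2}<E_{\rm sp}(R,P). \tag{22}$$

Let $V_R$ attain the minimum in (4). It differs from $V_P$ on the support of $P$, so
$$G:=E_{\rm sp}(R,P)+R-J(P)>0.$$
For small $\gamma>0$, choose $\tau$ such that $V=(1-\tau)V_R+\tau V_P$ has $I(P,V)=R+\gamma$. By convexity,
$$\tau\ge\gamma/\log|\mathcal X|\qquad\text{and}\qquad D(V\|W|P)+\gamma\le E_{\rm sp}(R,P)-\tau G.$$
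This gives (22) for small $\gamma$.

Now let $0<R<R_{\rm crit}$, and choose $P$ with $E(R)\le E(R,P)$. If $R\ge R_{\rm c}(P)$, then (4) and (5) give $E(R)\le E_{\rm r}(R)<E_{\rm sp}(R)$. Otherwise, (18) and (22) give $E(R)<E_{\rm sp}(R)$. Together with (3), this proves (1).

**Exactness.** Suppose that (2) fails for every $R_*<R_{\rm crit}$. Then there are rates $R_j\uparrow R_{\rm crit}$ and laws $P_j$ with
$$E(R_j,P_j)>E_{\rm r}(R_j)\ge E_0(1)-R_j. \tag{23}$$
By (4) and (5), $R_j<R_{\rm c}(P_j)$. Pass to a subsequence along which $P_j\to P$ and $V_{P_j}$ converges. By continuity, the limit channel is a minimizer $V_P$. Hence $R_{\rm c}(P_j)\to R_{\rm c}(P)\ge R_{\rm crit}$.

Suppose first that $R_{\rm c}(P)>R_{\rm crit}$. Choose $V$ as in (22) at the rate $R_{\rm crit}$, and apply (18) to $(R_j,P_j,V)$. Then
$$\limsup_jE(R_j,P_j)<E_{\rm sp}(R_{\rm crit})=E_{\rm r}(R_{\rm crit}),$$
which contradicts (23).

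We therefore have $\gamma_j:=R_{\rm c}(P_j)-R_j\to0$. Put $\eta_j=P_j(\mathcal X\setminus\mathcal X_0)$. Applying (18) with $V_{P_j}$ and using (6), we get
$$E(R_j,P_j)\le E_0(1)-R_j-c_W\eta_j+C\gamma_j^{3/2}.$$
So (23) forces $\eta_j\to0$.

Since $I(P,V_P)=R_{\rm crit}>0$, the support of $P$ contains two letters, and $V_P$ is positive on them. The assumptions of (19) thus hold for all large $j$ with a fixed $\beta$. Consequently,
$$E(R_j,P_j)\le E_0(1)-R_j-(c_W-C\gamma_j)\,\eta_j\le E_0(1)-R_j$$
for large $j$. This contradicts (23) and proves (2). ∎

## 4 Converse bounds in the entanglement-assisted setting

Let $W$ be as in Theorem 2. After merging equivalent outputs, $W$ reveals its input $x$ with probability $1-b$, where $0<b<1$. Otherwise it outputs $y\sim U(\cdot|x)$, for a positive symmetric channel $U$.

For $0\le\delta\le1-b$, let $\psi_0,\psi_1$ be pure qubit states with $\operatorname{Tr}[\psi_0\psi_1]=1-\delta$. Put $b_\delta=b/(1-\delta)$ and define the classical-quantum channel
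$$\mathcal N_\delta(x)=(1-b_\delta)\,|x\rangle\langle x|\ \oplus\ b_\delta\sum_yU(y|x)\,|y\rangle\langle y|\otimes\psi_x.$$
The channel $\mathcal N_0$ is equivalent to $W$.

### 4.1 Replacing erasures by pure states

Let $\mathcal P$ be the channel $x\mapsto\psi_x$. Let $\mathcal B$ be the erasure channel that outputs $x$ with probability $\delta$ and the symbol $?$ otherwise.

**Lemma 5.** *Let $\rho_{SX}$ and $\sigma_{SX}$ be states of a quantum system $S$ and a classical bit $X$. Then*
$$D\big((\mathrm{id}\otimes\mathcal P)(\rho)\,\big\|\,(\mathrm{id}\otimes\mathcal P)(\sigma)\big)\ge D\big((\mathrm{id}\otimes\mathcal B)(\rho)\,\big\|\,(\mathrm{id}\otimes\mathcal B)(\sigma)\big).$$

*Proof.* We use the integral representation of relative entropy from [20], in variational form. For any two states,
$$D(\rho\|\sigma)=\int_0^\infty\sup_Z\Big\{2\operatorname{Re}\operatorname{Tr}[Z^*(\rho-\sigma)]-\operatorname{Tr}[\sigma ZZ^*]-t\operatorname{Tr}[\rho Z^*Z]\Big\}\frac{dt}{(1+t)^2}. \tag{24}$$
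In eigenbases of the two states, this reduces to the scalar identity
$$\int_0^\infty\frac{(u-v)^2}{(v+tu)(1+t)^2}\,dt=u\log\frac uv-u+v.$$

For the outputs of $\mathcal B$, it suffices to use block diagonal $Z$, with blocks $Z_0,Z_1,Z_?$ acting on $S$. Given such blocks, define the projections $\Pi_x=\mathbb I-\psi_{1-x}$ and the operator
$$\widehat Z=Z_?\otimes\mathbb I+(Z_0-Z_?)\otimes\Pi_0+(Z_1-Z_?)\otimes\Pi_1.$$
Since $\Pi_{1-x}|\psi_x\rangle=0$,
$$\widehat Z\,(\mathbb I\otimes|\psi_x\rangle)=Z_?\otimes(\mathbb I-\Pi_x)|\psi_x\rangle+Z_x\otimes\Pi_x|\psi_x\rangle.$$
The two vectors on the right are orthogonal, with squared norms $1-\delta$ and $\delta$. Hence
$$\langle\psi_x|\widehat Z|\psi_x\rangle=(1-\delta)Z_?+\delta Z_x,\qquad\langle\psi_x|\widehat Z^*\widehat Z|\psi_x\rangle=(1-\delta)Z_?^*Z_?+\delta Z_x^*Z_x.$$
The same computation applies to $\widehat Z^*$ and $\widehat Z\widehat Z^*$.

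So $\widehat Z$ attains the same value in (24) for the outputs of $\mathcal P$ as $Z$ does for the outputs of $\mathcal B$. Taking suprema and integrating proves the lemma. ∎

**Proposition 6.** *Suppose that $W^{\otimes n}$ has an EA code with $M$ messages and error probability $\varepsilon$. Then*
$$\varepsilon^{\rm EA}(\mathcal N_\delta^{\otimes n},M)\le h_2(\varepsilon)+\varepsilon\log M,$$
*where $h_2$ is the binary entropy. In particular, the EA error exponent of $W$ is at most that of $\mathcal N_\delta$.*

*Proof.* Keep the shared state and the encoder. Let $\widetilde W$ be the channel $\mathcal N_\delta$ with $\mathcal B$ in place of $\mathcal P$. It fails to reveal its input with probability $b_\delta(1-\delta)=b$, so $W$ is a post-processing of $\widetilde W$.

Condition on the direct summand selected in each channel use. This selection is independent of the message and the encoder. Now replace the uses of $\mathcal B$ by uses of $\mathcal P$, one at a time. At each step, let $S$ contain all other outputs and the receiver's share of the entanglement.

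The mutual information between the message and the receiver's systems is the average relative entropy from the conditional states to their mixture. By Lemma 5, it does not decrease at any step.

The conditional entropy $H$ of the message, given the receiver's systems under $\mathcal N_\delta^{\otimes n}$, is thus at most its value under $W^{\otimes n}$. Fano's inequality gives $H\le h_2(\varepsilon)+\varepsilon\log M$. The optimal guessing probability is $e^{-H_{\min}}$, and $H_{\min}\le H$ [21]. So some decoder has error probability at most $1-e^{-H}\le H$. ∎

### 4.2 Application: the entanglement-assisted error exponent

For a classical-quantum channel $\mathcal N$, define
$$E_0(\mathcal N,\rho)=\max_P\,-\log\operatorname{Tr}\Big[\Big(\sum_xP(x)\,\mathcal N(x)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big].$$
We use two known results. For fixed $P$, the maximized expression is concave in $\rho\ge0$ [22]. Moreover, the sphere-packing bound holds for NS codes [23], and hence for EA codes:
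$$E^{\rm EA}(\mathcal N,R)\le\sup_{\rho\ge0}\{E_0(\mathcal N,\rho)-\rho R\}\qquad\text{if }R>\lim_{\rho\to\infty}\frac{E_0(\mathcal N,\rho)}\rho. \tag{25}$$

*Proof of Theorem 2.* By symmetry and convexity of the trace in $P$, the uniform input is optimal for $\mathcal N_\delta$. Thus $E_0(\mathcal N_\delta,\rho)=-\log F_\delta(\rho)$ with
$$F_\delta(\rho)=(1-b_\delta)2^{-\rho}+b_\delta\sum_y\operatorname{Tr}\big[(u_y\psi_0+v_y\psi_1)^{1+\rho}\big],$$
where $u_y=\frac12U(y|0)^{1/(1+\rho)}$ and $v_y=\frac12U(y|1)^{1/(1+\rho)}$. Note that $\sum_y(u_y^{1+\rho}+v_y^{1+\rho})=2^{-\rho}$.

**The random coding line is unchanged.** At $\rho=1$,
$$F_\delta(1)=\frac12+2b_\delta(1-\delta)\sum_yu_yv_y=\frac12+2b\sum_yu_yv_y.$$
Hence $E_0(\mathcal N_\delta,1)=E_0(1)$ for every $\delta$.

**The critical rate decreases.** Let $R_\delta=-F_\delta'(1)/F_\delta(1)$. This is continuous in $\delta$. Also $R_0=R_{\rm crit}$, because $E_0=-\log F_0$ is concave and differentiable.

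The eigenvalues of $u\psi_0+v\psi_1$ have sum $u+v$ and product $\delta uv$. The smaller one is therefore $\delta uv/(u+v)+O(\delta^2)$. Put $s_y=u_y/(u_y+v_y)$. Up to a remainder whose $\rho$-derivative at 1 is $O(\delta^2\log(1/\delta))$, the difference $F_\delta(\rho)-F_0(\rho)$ equals
$$\delta b\sum_y(u_y+v_y)^{1+\rho}\Big[1-s_y^{1+\rho}-(1-s_y)^{1+\rho}-(1+\rho)s_y(1-s_y)\Big].$$
At $\rho=1$ the bracket vanishes for every value of $s_y$. Its $\rho$-derivative there is thus
$$-s_y^2\log s_y-(1-s_y)^2\log(1-s_y)-s_y(1-s_y).$$
This is positive, since $-\log s>1-s$ for $0<s<1$. Hence $R_\delta<R_{\rm crit}$ for small $\delta>0$, and $R_*:=\min_\delta R_\delta<R_{\rm crit}$.

**Conclusion of the argument.** Given $R_*\le R<R_{\rm crit}$, choose $\delta$ with $R_\delta=R$. The function $-\log F_\delta$ is concave and analytic, vanishes at 0, and has slope $R$ at 1. It is not linear, because $R<R_{\rm crit}\le E_0(1)$. So it is strictly concave, and (25) applies with the supremum attained at $\rho=1$. Proposition 6 gives
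$$E^{\rm EA}(R)\le E^{\rm EA}(\mathcal N_\delta,R)\le E_0(1)-R\le E_{\rm r}(R).$$
The theorem follows from (3). ∎

For the binary erasure channel with erasure probability $b$, we have $R_{\rm crit}=\frac{1-b}{1+b}\log2$ and
$$R_\delta=\frac2{1+b}\Big(\frac{1-b_\delta}2\log2-b_\delta\sum_\pm\nu_\pm^2\log\nu_\pm\Big),\qquad\nu_\pm=\frac{1\pm\sqrt{1-\delta}}2.$$
At $b=\delta=1/2$, this is $0.3011\ldots$ bits, which gives the interval quoted in the introduction.

## 5 Conclusion

For almost every classical channel, the meta-converse ceases to give the error exponent immediately below the critical rate, while random coding remains optimal on a further interval. For the binary-input channels of Theorem 2, the same is true with arbitrary entanglement assistance.

We have not determined how far down the random coding exponent stays exact, and the interval in Theorem 1 is not explicit. Exactness for degenerate channels also remains open. Finally, Theorem 1 concerns unassisted codes, and the comparison in Section 4 needs outputs that reveal the input. We do not know whether entanglement can improve the exponent of a positive channel, such as the binary symmetric channel, at rates arbitrarily close to the critical rate.

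## A Technical statement

The following is a form of the Berlekamp–Komlós symmetrization argument [6, 16].

**Lemma 7.** *For every $\zeta>0$ there is $L_0(\zeta)$, depending only on $\zeta$ and $|\mathcal X|$, with the following property. Let $f_1,\dots,f_{L_0}$ be real matrices of a common size, with at most $|\mathcal X|$ columns and norm at most 1. Then there are $i\ne j$ and an average $F$ of some of these matrices such that*
$$\|f_i^\top f_j-F^\top F\|\le\zeta.$$

*Proof.* Fix an integer $m$, and partition the unit ball of square matrices into finitely many cells of diameter at most $1/m$. Color each pair $i<j$ by the cell containing $f_i^\top f_j$. For large $L_0$, Ramsey's theorem gives $2m$ indices all of whose pairs have the same color. Relabel them in order as $1,\dots,2m$, and put $Z=f_1^\top f_2$.

Let $F$ and $F'$ be the averages of the first $m$ and the last $m$ matrices. Then $\|F^\top F'-Z\|\le1/m$. Each of $\|F\|^2$, $\|F'\|^2$ and $\langle F,F'\rangle$ equals $\operatorname{Tr}Z+O(1/m)$, so $\|F-F'\|=O(m^{-1/2})$. It follows that $\|Z-F^\top F\|=O(m^{-1/2})$, which is at most $\zeta$ for large $m$. ∎
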